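# Sharp Non-Asymptotic Analysis of Efficiency in Conformalized Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformalized quantile regression (CQR) produces intervals with guaranteed coverage, and its efficiency is measured by how far their length deviates from the oracle length. For linear models trained by SGD, Yao, He and Gastpar bounded this deviation by $\mathcal O(n^{-1/2}+(\alpha^2n)^{-1}+m^{-1/2}+e^{-\alpha^2m})$, where $n$ and $m$ are the training and calibration sizes and $\alpha$ is the miscoverage level. We show that the sharp rate in dimension $d$ is

$$\sqrt{\alpha d/n}+\sqrt{\alpha/m}$$

for well-conditioned designs with $\alpha n\gtrsim d$, and we prove matching lower bounds for both terms. The rate improves as $\alpha$ decreases and has no transition at $\alpha\asymp n^{-1/4}$ or $\alpha\asymp n^{-1/2}$. The main tool bounds the error of CQR by the excess pinball risk of an arbitrary learner, without any upper bound on the density. Combined with a clipped SGD update, it extends the upper bound to unbounded and heavy-tailed responses.

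## 1 Introduction

When prediction errors are costly, a model should report a set that rarely misses the true response. *Conformal prediction* (Vovk et al., 2005) supplies such sets for any model and any data distribution. Given a *miscoverage level* $\alpha$, it returns a set-valued map $\mathcal C$ such that a fresh pair $(X,Y)$ satisfies

$$\mathbb P[Y\in\mathcal C(X)]\ge 1-\alpha .$$

The *split* version fits a model on $n$ observations and calibrates it on $m$ others. In CQR (Romano et al., 2019), the model is a pair of conditional quantile estimates, and calibration moves both outward or inward by a common amount.

Since coverage is automatic, the statistical question is *efficiency*: how close is $\mathcal C$ to the oracle interval between the true quantiles? Most analyses fix $\alpha$, although small $\alpha$ is what demanding applications require. Yao et al. (2026, Theorem 3.2) tracked all three parameters and bounded the expected length deviation of CQR trained by SGD by

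$$\mathcal O\big(n^{-1/2}+(\alpha^2n)^{-1}+m^{-1/2}+\exp(-\alpha^2m)\big).\tag{1}$$

This bound vanishes only if $n,m\gg\alpha^{-2}$. Later finite-sample bounds allow more general learners and data, but they fix $\alpha$ (Zhai et al., 2026) or still need $m\gtrsim\alpha^{-2}$ (Isaev et al., 2026). This paper determines the joint dependence on $(n,m,\alpha)$.

**Contributions.**

- **Sharp bounds for CQR-SGD.** For the algorithm and step size behind (1), we obtain $\mathcal O(\sqrt{\alpha/n}+\log(en)/n+\sqrt{\alpha/m})$ whenever the conformal interval is finite. Doubling the step size removes the logarithm (Theorem 3.3).
- **Matching lower bounds.** No learner improves on $\sqrt{\alpha d/n}+\sqrt{\alpha/m}$ in the worst case. Among all procedures using $N$ observations, the minimax rate is $\min\{\alpha,\sqrt{\alpha d/N}\}$ (Theorem 3.4 and Corollary 3.1).
- **A calibration inequality for any learner.** Excess pinball risk controls the error of CQR, with absolute constants (Theorem 3.2).
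- **Weaker assumptions.** The proof of (1) implicitly needs all linear predictions to lie in the response range, and (1) can fail otherwise (Proposition 4.1). A clipped SGD update attains our rate without this condition, without bounded responses, and without an upper bound on the density (Theorem 4.1).

## 2 Preliminaries

**Quantiles.** Let $F_x$ be the c.d.f. of $Y$ given $X=x$, and let $q_\gamma(x)=\inf\{y:F_x(y)\ge\gamma\}$. Throughout, $0<\alpha\le1/2$ and $\tau=\alpha/2$. The oracle interval is $\mathcal C^*(x)=[l^*(x),u^*(x)]$, where $l^*=q_\tau$ and $u^*=q_{1-\tau}$.

**Pinball risk.** The pinball loss is $L_\gamma(t,y)=\gamma(y-t)+(t-y)_+$. A *learner* maps the training set, possibly at random, to two functions $l,u$ with $l(X),u(X)$ integrable. They may cross. Their excess risk is

$$\mathcal E(l,u)=\mathbb E_{X,Y}\big[L_\tau(l(X),Y)+L_{1-\tau}(u(X),Y)-L_\tau(l^*(X),Y)-L_{1-\tau}(u^*(X),Y)\big].$$

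**Conformalized quantile regression.** Training, calibration and test pairs are i.i.d. The score is $S=\max\{l(X)-Y,\;Y-u(X)\}$. Let $\hat q$ be the $\lceil(1-\alpha)(m+1)\rceil$-th smallest calibration score. CQR returns $\mathcal C=\mathcal C_{\hat q}$, where

$$\mathcal C_s(x)=[l(x)-s,\;u(x)+s]$$

and an inverted interval is empty. We always assume $m+1\ge1/\alpha$, which is exactly the condition for this order statistic to exist.

**Efficiency.** With expectations over both samples and the test point, set

$$\Delta=\mathbb E\big|\,|\mathcal C(X)|-|\mathcal C^*(X)|\,\big|,\qquad \Delta^{\triangle}=\mathbb E\,|\mathcal C(X)\,\triangle\,\mathcal C^*(X)|.$$

The quantity in (1) is $\Delta$, and $\Delta\le\Delta^\triangle$. We prove upper bounds for $\Delta^\triangle$ and lower bounds for $\Delta$. The letter $C$ denotes an absolute constant that may change between lines.

## 3 Analysis of CQR with Bounded Responses

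### 3.1 Problem Setup for CQR-SGD

**Data and model.** Covariates lie in $\mathcal X\subset\mathbb R^d$ and satisfy $\|x\|\le B$. The parameter set $\Theta$ is convex and compact, with $\|\theta\|\le K$ on $\Theta$.

**Learning algorithm.** For $\gamma\in\{\tau,1-\tau\}$, start at any $\theta_1\in\Theta$ and iterate

$$\theta_{k+1}=\Pi_\Theta\big(\theta_k-\eta_k(\mathbf 1\{Y_k<\theta_k^\top X_k\}-\gamma)X_k\big),\qquad k=1,\dots,n,\tag{2}$$

where $\Pi_\Theta$ is the Euclidean projection. CQR-SGD calibrates the two functions $x\mapsto\theta_{n+1}^\top x$.

### 3.2 Theoretical Results for Efficiency of CQR-SGD

The first three assumptions are those of Yao et al. (2026).

**Assumption 3.1 (Well-specification).** For $\gamma\in\{\tau,1-\tau\}$, we have $q_\gamma(x)=\theta^*(\gamma)^\top x$ with $\theta^*(\gamma)\in\Theta$.

**Assumption 3.2 (Covariance).** The eigenvalues of $\Sigma=\mathbb E[XX^\top]$ lie in $[\lambda_{\min},\lambda_{\max}]$, with $\lambda_{\min}>0$.

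**Assumption 3.3 (Two-sided density bounds).** Every $F_x$ is supported on one compact interval $\mathcal Y$, where it has a continuous density between $f_{\min}>0$ and $f_{\max}$.

**Assumption 3.4 (Range).** $\theta^\top x\in\mathcal Y$ for all $\theta\in\Theta$ and $x\in\mathcal X$.

**Remark 3.1.** Yao et al. use Assumption 3.4 when they bound the Hessian of the risk below by $f_{\min}\Sigma$ on all of $\Theta$. Their normalization $BK\le\max_{y\in\mathcal Y}|y|$, which we do not impose, implies it when $\mathcal Y$ is symmetric about zero. Section 4 treats the case where it fails.

Write

$$H=f_{\max}/f_{\min},\qquad \chi=\lambda_{\max}/\lambda_{\min},\qquad D=B^2/\lambda_{\min}.$$

Here $D$ is an effective dimension. It equals $d$ for isotropic covariates of norm $B$. We take $\eta_k=c/(\lambda_{\min}f_{\min}k)$ with $c\in\{1,2\}$, where $c=1$ is the step size of Yao et al. Put $\ell_n=\log(en)$ if $c=1$, and $\ell_n=1$ if $c=2$.

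Near the optimum the stochastic gradient has variance of order $\alpha$, which gives the following training bound.

**Theorem 3.1 (Tail quantile error of SGD).** Under Assumptions 3.1–3.4, for $\gamma\in\{\tau,1-\tau\}$,

$$\mathbb E\|\theta_{n+1}-\theta^*(\gamma)\|^2\le\frac{6}{\lambda_{\min}f_{\min}^2}\Big(\frac{\alpha D}{n}+\frac{H^2D^2\ell_n^2}{n^2}\Big).$$

The analysis of calibration needs much less than Assumption 3.3.

**Assumption 3.5 (Central density bound).** $\mathbb E|Y|<\infty$. Every $F_x$ is continuous and has density at least $f>0$ on $[q_{\alpha/4}(x),q_{1-\alpha/4}(x)]$. The number $f$ may depend on $\alpha$.

Let $\sigma=\alpha^{-1}\mathbb E\operatorname{dist}(Y,\mathcal C^*(X))$ be the mean size of an oracle miss. Assumption 3.3 implies Assumption 3.5 with $f=f_{\min}$. It also gives $\sigma\le\tau/f_{\min}$, because each of the two tails has length at most $\tau/f_{\min}$.

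**Theorem 3.2 (Calibration inequality).** Under Assumption 3.5, CQR with any learner satisfies

$$\Delta^\triangle\le C\left(\sqrt{\frac{\bar{\mathcal E}}{f}}+\frac{\bar{\mathcal E}}{\alpha}+\frac1f\sqrt{\frac{\alpha}{m}}+\sigma e^{-\alpha m/30}\right),\qquad\bar{\mathcal E}=\mathbb E\,\mathcal E(l,u).$$

If $\sigma\le C\alpha/f$, as under Assumption 3.3, the third term absorbs the fourth.

The idea is that calibration is a line search. The population threshold minimizes the interval score over the family $\mathcal C_s$, so the excess score at that threshold is at most $\mathcal E$. In distribution, the empirical threshold minimizes the same convex function tilted by a slope of order $\sqrt{\alpha/m}$. This argument never needs the density of the fitted score.

> **Theorem 3.3 (Efficiency of CQR-SGD).** Suppose Assumptions 3.1–3.4 hold.
>
> (a) For every $n\ge1$,
> $$\Delta^\triangle\le\frac{C}{f_{\min}}\left(D\sqrt{\frac\alpha n}+\frac{HD^{3/2}\ell_n}{n}+\sqrt{\frac\alpha m}\right).$$
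>
> (b) If $\alpha n\ge H^2\chi D\ell_n^2$, then
> $$\Delta^\triangle\le\frac{C}{f_{\min}}\left(\sqrt{\frac{H\chi\,\alpha D}{n}}+\sqrt{\frac\alpha m}\right).$$

For the lower bounds, fix $d\ge2$ and $f>0$. Let $\mathfrak P$ be the class of laws under which $X$ is uniform on the standard basis $\mathbf e_1,\dots,\mathbf e_d$ and Assumption 3.3 holds with $\mathcal Y=[0,1/(2f)]$, $f_{\min}=f$ and $f_{\max}=3f$. With $\Theta=\mathcal Y^d$, each member satisfies Assumptions 3.1–3.4 with $D=d$, $\chi=1$ and $H=3$.

**Theorem 3.4 (Lower bounds).**

(a) For every law with conditional densities at most $f_{\max}$, CQR with any learner has
$$\Delta\ge\frac1{28f_{\max}}\sqrt{\frac\alpha m}.$$

(b) Every prediction-set procedure using $N$ observations has
$$\sup_{\mathfrak P}\Delta\ge\frac1{240f}\min\Big\{\alpha,\sqrt{\frac{\alpha d}N}\Big\}.$$
For CQR with any learner, this holds with $N=n$, however large $m$ is.

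**Corollary 3.1 (Exact rates).** The following hold up to absolute constants.

- If $\alpha n\ge9d$, CQR-SGD with $c=2$ has $\sup_{\mathfrak P}\Delta\asymp f^{-1}(\sqrt{\alpha d/n}+\sqrt{\alpha/m})$, and no learner does better.
- For every $N$, the minimax value of $\Delta$ over $\mathfrak P$ is $f^{-1}\min\{\alpha,\sqrt{\alpha d/N}\}$, whether or not coverage is required.

The proofs are in Appendix A.

#### 3.2.1 Phase Transitions and Data Allocation

**Regimes of $\alpha$.** Fix the model constants, and let $m\asymp n$ and $\alpha\asymp n^{-a}$.

| Range of $a$ | Bound (1) | Theorem 3.3 (sharp) |
|---|---|---|
| $0\le a\le1/4$ | $n^{-1/2}$ | $n^{-(1+a)/2}$ |
| $1/4<a<1/2$ | $n^{2a-1}$ | $n^{-(1+a)/2}$ |
| $1/2\le a<1$ | does not vanish | $n^{-(1+a)/2}$ |

The transitions at $a=1/4$ and $a=1/2$ are therefore features of the bound (1) only. The minimax rate has a single transition, at $\alpha\asymp d/N$, where there is about one tail observation per parameter.

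**Data allocation.** For a fixed total $n+m$, the expression $\sqrt{\alpha d/n}+\sqrt{\alpha/m}$ is minimized at $m/n=d^{-1/3}$, whatever $\alpha$ is. Every split with $n/d\le m\le n$ is optimal up to a constant.

## 4 Analysis of CQR with Unbounded Responses

### 4.1 Problem Setup for Clipped SGD

An iterate of (2) that overshoots the response range is pulled back by a gradient of size only $\alpha/2$. Steps of order $1/k$ then need exponentially long to recover.

**Proposition 4.1 (The range condition is needed).** Let $X\equiv1$, $Y\sim\mathrm{Unif}[0,1]$, $\Theta=[-1,1]$, $\theta_1=0$ and $\eta_k=1/k$. If $\alpha\le1/16$ and $2\le n\le e^{1/(4\alpha)}$, then CQR-SGD has $\Delta\ge\alpha/32$.

This example satisfies Assumptions 3.1–3.3 and the normalization in Remark 3.1, with all constants equal to one. At $n=m=\lfloor e^{1/(4\alpha)}\rfloor$, the expression (1) is $o(\alpha)$ as $\alpha\to0$. Removing Assumption 3.4 thus requires a change of algorithm.

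**Assumption 4.1 (Truncated covariance).** There are $\lambda>0$ and $0<M\le B$ such that $\mathbb E\min\{(v^\top X)^2,M^2\}\ge\lambda$ for all unit vectors $v$.

In this section and Appendix B, put $D=B^2/\lambda$ and $\kappa=M^2/\lambda\in[1,D]$. Assumption 3.2 gives Assumption 4.1 with $M=B$ and $\lambda=\lambda_{\min}$.

Well-spread designs allow constant $\kappa$. For example, let $d\ge3$ and let $X$ consist of an intercept and independent uniform signs. Then $w=(v^\top X)^2$ has $\mathbb Ew=1$ and $\mathbb Ew^2\le3$. Since $\min\{w,3\}\ge w-w^2/12$, we may take $M^2=3$ and $\lambda=3/4$, so $\kappa=4$ and $D=4d/3$.

**Learning algorithm.** Define

$$\Lambda=\lceil4\log(n(1+fBK))\rceil,\qquad T=\lceil2^{20}\Lambda\kappa D/\tau\rceil,\qquad n_0=1+\Lambda T,$$

$$t_k=T+(k-n_0)_+,\qquad g_k=e^{(n_0-k)_+/T},\qquad\eta_k=\frac{16g_k}{f\lambda t_k},\qquad b_k=B^2\eta_k .$$

**Algorithm 1 (CQR with clipped SGD).**

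1. From any $\theta_1\in\Theta$, iterate
$$\theta_{k+1}=\Pi_\Theta\big(\theta_k-\eta_k(s_k-\tau)X_k\big),\qquad s_k=\min\{1,(\theta_k^\top X_k-Y_k)_+/b_k\}.$$
2. Set $l(x)=\bar\theta^\top x$, where $\bar\theta=\sum_{k=n_0}^nt_k\theta_k\big/\sum_{k=n_0}^nt_k$.
3. Repeat steps 1–2 with data $(X_k,-Y_k)$ and parameter set $-\Theta$. Let $u$ be the negative of the result.
4. Calibrate $(l,u)$ as in Section 2.

The update replaces the indicator in (2) by a ramp whose width is proportional to the step size. The steps decay geometrically until time $n_0$ and harmonically afterwards.

### 4.2 Theoretical Results for Efficiency with Clipped SGD

> **Theorem 4.1 (Efficiency with unbounded responses).** Suppose Assumptions 3.1, 3.5 and 4.1 hold, and $\alpha n\ge2^{23}\kappa D\Lambda^2$. Then Algorithm 1 satisfies
> $$\Delta^\triangle\le\frac Cf\left(\sqrt{\frac{\alpha D}{n}}+\sqrt{\frac\alpha m}\right)+C\sigma e^{-\alpha m/30}.$$

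The proof is in Appendix B. In particular, the theorem applies under Assumptions 3.1–3.3 alone. The last term is then absorbed, and neither $H$ nor $\chi$ appears.

**Remark 4.1 (Gaussian and heavy-tailed noise).** Consider a linear model with an intercept and independent noise, with $\Theta$ large enough for Assumption 3.1.

- For standard Gaussian noise, $f\asymp\alpha\sqrt{\log(1/\alpha)}$ and $\sigma\asymp1/\sqrt{\log(1/\alpha)}$.
- For Student noise with fixed degrees of freedom $\nu>1$, $f\asymp\alpha^{1+1/\nu}$ and $\sigma\asymp\alpha^{-1/\nu}$.

In both cases $\sigma\asymp\alpha/f$, so the bound is of order $\sigma\big(\sqrt{D/(\alpha n)}+1/\sqrt{\alpha m}\big)$. The effective sample sizes are $\alpha n$ and $\alpha m$.

## 5 Related Works

**Quantile regression.** The asymptotic variance factor $\gamma(1-\gamma)$ is classical (Koenker and Bassett, 1978), and Chernozhukov (2005) gave limit theory for levels tending to zero. Steinwart and Christmann (2011) bound quantile error by excess pinball risk. The quadratic-then-linear form that we use appears in Madrid Padilla and Chatterjee (2022).

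Theorem 3.1 refines the recursion of Rakhlin et al. (2012) by keeping the state-dependent variance. Algorithm 1 combines three known devices: steps limited by the residual (Crammer et al., 2006; Asi and Duchi, 2019), geometric followed by harmonic step sizes (Shen et al., 2024), and weighted averaging (Lacoste-Julien et al., 2012). Our contribution there is an analysis that is uniform in the quantile level and uses no upper density bound.

**Efficiency analysis of conformal prediction.** Lei et al. (2018) and Sesia and Candès (2020) proved convergence to oracle intervals, and Le Bars and Humbert (2025) analyzed calibration as volume minimization. Our starting point is Yao et al. (2026). Two later papers are closest to ours.

Zhai et al. (2026) treat time series at fixed $\alpha$ through the sup-norm error of the learner. Their pathwise comparison with oracle scores already avoids a term like $(\alpha^2n)^{-1}$, and we use it for Theorem 3.3(a). Their calibration constant depends on $\alpha$.

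Isaev et al. (2026) give high-probability $L^p$ bounds for general learners, also under covariate shift. They need a lower density bound only near the two quantiles, together with a global upper bound. Their length bound has a calibration term of order $m^{-1/2}/f$, and its hypotheses force $m\gtrsim\alpha^{-2}$. It multiplies the training error by the ratio of the two density bounds, which is nearly $1/\alpha$ for Gaussian noise. Theorem 3.2 gains a factor $\sqrt\alpha$, applies once $m+1\ge1/\alpha$, and contains no such ratio. They also prove a lower bound of order $\sqrt{\alpha/m}$ for the coverage error of fixed-score calibration. Theorem 3.4(a) is a counterpart for length that holds for each distribution separately.

Wang (2026) derives first-order asymptotics of length under heavy tails when $\alpha n,\alpha m\to\infty$. Das et al. (2026) study data splitting through the mean and variance of the length. We also use the interval score (Gneiting and Raftery, 2007) and the Beta law of conditional coverage (Vovk, 2012). The principle that correcting coverage by a shift lowers pinball loss appears in Jung et al. (2023).

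## 6 Limitations, Discussion, and Future Work

**Tuning and constants.** Both step-size schedules use the density and design constants, as does that of Yao et al. The numerical constants in Algorithm 1 were chosen for ease of proof, and we do not claim that the factor $\kappa\Lambda^2$ in its sample-size condition is necessary. We report no experiments.

**Scope of optimality.** Corollary 3.1 concerns the class $\mathfrak P$. It does not show that the dependence on $H$ and $\chi$ is optimal, and a known parametric noise family may allow faster rates. Our benchmark is the equal-tailed interval, which need not be the shortest valid set.

## 7 Conclusion

With the model constants fixed and $\alpha n\gtrsim d$, the worst-case length deviation of CQR-SGD is of order $\sqrt{\alpha d/n}+\sqrt{\alpha/m}$, and no learner improves on it. Efficiency is governed by the numbers $\alpha n$ and $\alpha m$ of tail observations. Clipping the SGD update carries the upper bound over to unbounded responses.

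## Appendix A: Proofs of Results in Section 3

We first record some consequences of Assumption 3.5. Let $\gamma\in\{\tau,1-\tau\}$. Distinguishing whether $q_\gamma(x)+t$ lies in $[q_{\alpha/4}(x),q_{1-\alpha/4}(x)]$ gives

$$|F_x(q_\gamma(x)+t)-\gamma|\ge\min\{f|t|,\tau/2\}.$$

Hence the conditional excess pinball risk of the prediction $q_\gamma(x)+z$ satisfies

$$\rho_{\gamma,x}(z)=\int_0^z\big(F_x(q_\gamma(x)+t)-\gamma\big)\,dt\;\ge\;\phi(z):=\int_0^{|z|}\min\{ft,\tau/2\}\,dt.\tag{3}$$

The function $\phi$ is $(\tau/2)$-Lipschitz. With $h=\tau/(2f)$, direct integration shows

$$\phi(z)\ge v|z|-\frac{v^2}{2f}\quad(0<v\le\alpha/4),\qquad\phi(z)\ge\frac f2\min\{z^2,h|z|\}.\tag{4}$$

### A.1 Proof of Theorem 3.1

Write $f=f_{\min}$, $\delta_k=\theta_k-\theta^*(\gamma)$, $z=\delta_k^\top X_k$ and $w^2=\delta_k^\top\Sigma\delta_k$. Put $F=F_{X_k}(\theta_k^\top X_k)$.

By Assumption 3.4, $(F-\gamma)z\ge fz^2$. Given $\theta_k$ and $X_k$, the second moment of $\mathbf 1\{Y_k<\theta_k^\top X_k\}-\gamma$ is

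$$\gamma(1-\gamma)+(1-2\gamma)(F-\gamma)\le\tau+f_{\max}|z|.$$

Since projection is nonexpansive,

$$\mathbb E[\|\delta_{k+1}\|^2\mid\theta_k]\le\|\delta_k\|^2-2\eta_kfw^2+\eta_k^2B^2(\tau+f_{\max}w).$$

For $0<\epsilon\le1$, we have $\eta_k^2B^2f_{\max}w\le\epsilon\eta_kfw^2+\eta_k^3B^4f_{\max}^2/(4\epsilon f)$. Let $a_k=\lambda_{\min}f^2\,\mathbb E\|\delta_k\|^2$ and $p=c(2-\epsilon)\ge1$. Using $w^2\ge\lambda_{\min}\|\delta_k\|^2$ and $c\le2$,

$$a_{k+1}\le\Big(1-\frac pk\Big)a_k+\frac{2\alpha D}{k^2}+\frac{2H^2D^2}{\epsilon k^3}.$$

Bernoulli's inequality gives $1-p/k\le(1-1/k)^p$. Multiplying by $k^p$ and telescoping,

$$a_{n+1}\le\sum_{k=1}^n\Big(\frac kn\Big)^p\Big(\frac{2\alpha D}{k^2}+\frac{2H^2D^2}{\epsilon k^3}\Big).$$

If $c=2$, take $\epsilon=1/2$. Then $p=3$, and the sum is at most $2\alpha D/n+4H^2D^2/n^2$.

If $c=1$, take $\epsilon=1/\log(en)$. Then $(k/n)^p\le e(k/n)^2$, and the sum is at most $2e(\alpha D/n+H^2D^2\log^2(en)/n^2)$. ∎

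### A.2 Proof of Theorem 3.2

Condition on the fitted pair $(l,u)$. Let $Q$ be the quantile function of $S$, and let $r=\lfloor\alpha(m+1)\rfloor\ge1$. The threshold $\hat q$ is the $r$-th largest score. Representing the scores as $Q(1-U_j)$ with independent uniform $U_j$, we may write

$$\hat q=Q(1-U),\qquad U\sim\mathrm{Beta}(r,m+1-r).\tag{5}$$

**Lemma A.1.** We have $\mathbb E|U-\alpha|\le2\sqrt{\alpha/m}$ and $\operatorname{Var}U\ge\alpha/(12m)$. On $(0,3\alpha/4]$, the density of $U$ is at most $2me^{-\alpha m/27}$.

*Proof.* The mean $\bar p=r/(m+1)$ lies in $[\alpha/2,\alpha]$, and $\alpha-\bar p\le1/(m+1)\le\sqrt{\alpha/m}$. The variance is $\bar p(1-\bar p)/(m+2)$. This gives the first two claims.

The density at $p$ is $m\,\mathbb P[Z=r-1]$, where $Z\sim\mathrm{Bin}(m-1,p)$. For $p\le3\alpha/4$,

$$\mathbb P[Z\ge r-1]\le(3/4)^{r-1}\,\mathbb E(4/3)^Z\le(3/4)^{\alpha m-2}e^{\alpha m/4}\le2e^{-\alpha m/27},$$

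because $\log(4/3)-1/4>1/27$. ∎

Suppressing the argument $X$, define

$$A(s)=\mathbb E|l-s-l^*|+\mathbb E|u+s-u^*|,$$

$$\Psi(s)=\tau\,\mathbb E\big[(u-l+2s)-(u^*-l^*)\big]+\mathbb E(S-s)_+-\alpha\sigma .\tag{6}$$

**Lemma A.2 (Calibration as a line search).**

1. $\Psi(0)\le\mathcal E(l,u)$.
2. $\Psi(s)\ge vA(s)-v^2/f$ for all real $s$ and all $0<v\le\alpha/4$.
3. For $0<p<1$, the point $Q(1-p)$ minimizes $\Psi(s)+(p-\alpha)s$.

*Proof.* Let $J(a,b,y)=\tau(b-a)+\max\{a-y,y-b,0\}$. Then

$$\Psi(s)=\mathbb E[J(l-s,u+s,Y)-J(l^*,u^*,Y)].$$

Moreover,

$$J(a,b,y)\le\tau(b-a)+(a-y)_++(y-b)_+=L_\tau(a,y)+L_{1-\tau}(b,y),$$

with equality when $a\le b$. This proves part 1.

For $a\le b$, the equality together with (3) and (4) gives

$$\mathbb E[J(a,b,Y)-J(l^*,u^*,Y)\mid X]\ge v\big(|a-l^*|+|b-u^*|\big)-v^2/f.\tag{7}$$

For $a>b$, write $a=a_0+z$ and $b=a_0-z$ with $z>0$. Then $J(a,b,y)=J(a_0,a_0,y)+(1-\alpha)z$. Moving from $(a_0,a_0)$ to $(a,b)$ raises the right side of (7) by at most $2vz\le(1-\alpha)z$. So (7) holds for all $a,b$, and averaging over $X$ proves part 2.

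The function in part 3 is convex with right derivative $p-\mathbb P[S>s]$. This derivative is nonnegative exactly when $s\ge Q(1-p)$. ∎

We now prove the theorem. Let $G(s)=\mathbb E_X|\mathcal C_s(X)\triangle\mathcal C^*(X)|$. A point of the symmetric difference lies between the two lower endpoints or between the two upper endpoints. Hence $G(s)\le A(s)$, also when $\mathcal C_s$ is empty.

Write $\mathcal E=\mathcal E(l,u)$. If it is zero, replace it below by a positive number and let that number tend to zero. Put

$$v_0=\min\{\sqrt{f\mathcal E},\alpha/4\},\qquad\omega=\frac{\mathcal E}{v_0}+\frac{v_0}f,\qquad\text{so that}\qquad\frac{4\mathcal E}\alpha\le\omega\le2\sqrt{\frac{\mathcal E}f}+\frac{4\mathcal E}\alpha .$$

Let $q=Q(1-\alpha)$. Lemma A.2 gives $\Psi(q)\le\Psi(0)\le\mathcal E$, and therefore $A(0)\le\omega$ and $A(q)\le\omega$. Set $\xi=|U-\alpha|$.

*Case 1: $\xi\le\alpha/4$.* Part 3 gives $\Psi(\hat q)\le\mathcal E+\xi|\hat q|$, and the triangle inequality gives $2|\hat q|\le A(\hat q)+A(0)$. Apply part 2 with $v=\max\{v_0,\xi\}$:

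$$vA(\hat q)\le\mathcal E+\frac{v^2}f+\frac v2\big(A(\hat q)+\omega\big).$$

Thus $G(\hat q)\le A(\hat q)\le3\omega+2\xi/f$.

*Case 2: $U>5\alpha/4$.* Here $\mathcal C_{\hat q}\subseteq\mathcal C_q$, so $\mathbb E_X|\mathcal C_{\hat q}\setminus\mathcal C^*|\le\omega$. The conditional density is at least $f$ on $\mathcal C^*$, so

$$f\,\mathbb E_X|\mathcal C^*\setminus\mathcal C_{\hat q}|\le\mathbb P[S>\hat q\mid U]\le U\le5\xi .$$

Thus $G(\hat q)\le\omega+5\xi/f$.

*Case 3: $U<3\alpha/4$.* Here $\hat q\ge q$ and $G(\hat q)\le\omega+2(\hat q-q)$. By (6),

$$\int_0^1(Q(1-p)-q)_+\,dp=\mathbb E(S-q)_+\le\Psi(q)+\tau A(q)+\alpha\sigma\le\alpha(\omega+\sigma).$$

The density bound in Lemma A.1 then yields

$$\mathbb E\big[(\hat q-q)\mathbf 1\{U<3\alpha/4\}\big]\le2\alpha m\,e^{-\alpha m/27}(\omega+\sigma).$$

Combining the three cases with Lemma A.1,

$$\mathbb E\,G(\hat q)\le3\omega+\frac{10}f\sqrt{\frac\alpha m}+4\alpha m\,e^{-\alpha m/27}(\omega+\sigma).$$

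To finish, use $xe^{-x/27}\le Ce^{-x/30}$, average over $(l,u)$, and apply Jensen's inequality. The last sentence of the theorem follows from $e^{-x/30}\le Cx^{-1/2}$. ∎

### A.3 Proof of Theorem 3.3

(a) We use the comparison of Zhai et al. (2026). Let $\epsilon$ be $B$ times the larger of the two parameter errors. Let $\mathcal C^\circ$ be the CQR set built from $(l^*,u^*)$ with the same calibration data.

Corresponding scores differ by at most $\epsilon$, so the two thresholds do too. The endpoints of $\mathcal C$ and $\mathcal C^\circ$ then differ by at most $2\epsilon$, and $|\mathcal C(x)\triangle\mathcal C^\circ(x)|\le4\epsilon$. Theorem 3.2 applies to $\mathcal C^\circ$ with $\bar{\mathcal E}=0$, so

$$\Delta^\triangle\le4\,\mathbb E\epsilon+\frac C{f_{\min}}\sqrt{\frac\alpha m}.$$

Theorem 3.1 gives $\mathbb E\epsilon\le Cf_{\min}^{-1}(D\sqrt{\alpha/n}+HD^{3/2}\ell_n/n)$.

(b) We have $\rho_{\gamma,x}(z)\le f_{\max}z^2/2$. Under the sample-size condition, the first term in Theorem 3.1 dominates the second. Hence

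$$\bar{\mathcal E}\le\frac{12H\chi\,\alpha D}{f_{\min}n}.$$

Insert this in Theorem 3.2. Since $H\chi D/n\le\alpha$, the term $\bar{\mathcal E}/\alpha$ is at most $12f_{\min}^{-1}\sqrt{H\chi\alpha D/n}$. ∎

### A.4 Proofs of Theorem 3.4 and Corollary 3.1

(a) Condition on $(l,u)$, and let $W(s)=\mathbb E_X|\mathcal C_s(X)|$. The score has a continuous law, so in (5) we have $\mathbb P[S>\hat q\mid U]=U$.

Let $(U',\hat q')$ be an independent copy of $(U,\hat q)$. The sets $\mathcal C_s$ are nested, so $|U-U'|\le f_{\max}|W(\hat q)-W(\hat q')|$. By Jensen's inequality and the triangle inequality, the conditional length deviation is at least

$$\mathbb E\big|W(\hat q)-\mathbb E|\mathcal C^*(X)|\big|\ge\frac12\,\mathbb E|W(\hat q)-W(\hat q')|\ge\frac{\mathbb E|U-U'|}{2f_{\max}}.$$

A log-concave density on $\mathbb R$ with variance $v^2$ is bounded by $1/v$ (Lovász and Vempala, 2007, Lemma 5.5). This applies to $U$, whose Beta parameters are at least one. Hence $\mathbb P[|U-U'|>t]\ge1-2t/v$, and integrating gives $\mathbb E|U-U'|\ge v/4$. Lemma A.1 and $8\sqrt{12}<28$ complete the proof.

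(b) We use Assouad's method on pairs of covariate values. By scaling, take $f=1/2$ and $\mathcal Y=[0,1]$. Define

$$p_\pm(y)=1\pm\epsilon\sin(\pi y/\tau)\,\mathbf 1\{y\le2\tau\},\qquad\epsilon=\tfrac14\min\Big\{1,\sqrt{d/(\alpha N)}\Big\}.$$

These are continuous densities with values in $[1/2,3/2]$. Both have upper quantile $1-\tau$, and their c.d.f.s at $\tau$ equal $\tau\pm\epsilon\alpha/\pi$. So the oracle interval of $p_+$ is longer than that of $p_-$ by some $g\ge4\epsilon\alpha/(3\pi)$. Also,

$$\mathrm{KL}(p_\pm\|p_\mp)\le\int\frac{(p_+-p_-)^2}{p_\mp}\le4\epsilon^2\alpha .$$

Draw independent uniform signs $w_1,\dots,w_{\lfloor d/2\rfloor}$. Give $Y$ the density $p_{w_i}$ at $\mathbf e_{2i-1}$ and $p_{-w_i}$ at $\mathbf e_{2i}$. Use the uniform density at a leftover point.

Flipping one sign changes the law of $N$ observations by at most $N(2/d)\,4\epsilon^2\alpha\le1/2$ in KL divergence. By Pinsker's inequality, the total variation distance is at most $1/2$. Hence any guess $\hat w_i$ based on $N$ observations is wrong with probability at least $1/4$.

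Choose signs $\hat w_i$ with

$$\hat w_i\big(|\mathcal C(\mathbf e_{2i-1})|-|\mathcal C(\mathbf e_{2i})|\big)\ge0.\tag{8}$$

The corresponding difference of oracle lengths is $w_ig$. So if $\hat w_i\ne w_i$, the two length errors sum to at least $g$. The average of $\Delta$ over the signs is therefore at least

$$\frac{\lfloor d/2\rfloor}d\cdot\frac g4\ge\frac g{12}\ge\frac1{36\pi}\min\Big\{\alpha,\sqrt{\frac{\alpha d}N}\Big\},$$

and $36\pi<120$.

For CQR, $|\mathcal C(x)|=(u(x)-l(x)+2\hat q)_+$. The sign of $(u-l)(\mathbf e_{2i-1})-(u-l)(\mathbf e_{2i})$, with ties broken arbitrarily, satisfies (8) and does not use the calibration set. So we may take $N=n$. ∎

**Proof of Corollary 3.1.** The first claim combines Theorem 3.3(b) with both parts of Theorem 3.4. For the second, Theorem 3.4(b) is the lower bound. If $\alpha N\ge18d$, CQR-SGD with $c=2$ and $n=\lceil N/2\rceil$ attains it. Otherwise, output $\mathcal Y$, whose deviation is at most $\alpha/f$. Both procedures have coverage at least $1-\alpha$. ∎

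## Appendix B: Proofs of Results in Section 4

### B.1 Proof of Proposition 4.1

In the run for the lower quantile, $\theta_2=\tau$ almost surely. With probability $\tau$ we have $Y_2<\tau$, and then $\theta_3=\tau-(1-\tau)/2\le-1/4$. Step $k$ raises the iterate by at most $\tau/k$. On this event, therefore, $l\le-1/4+\tau\log n\le-1/8$. Since $u\le1$, we get $l+u\le7/8$.

Let $V=|\mathcal C\cap[0,1]|$. If $V>0$, then $u+\hat q\ge V$, so

$$|\mathcal C|=2(u+\hat q)-(l+u)\ge2V-7/8.$$

The bound $|\mathcal C|\ge2V-7/8$ is trivial if $V=0$. Given the training set, conformal validity gives $\mathbb EV\ge1-\alpha$. Since $|\mathcal C^*|=1-\alpha$, the conditional deviation on this event is at least $1/8-\alpha\ge1/16$. Hence $\Delta\ge\tau/16$. ∎

### B.2 Proof of Theorem 4.1

We analyze the lower endpoint. The only properties of $F_x$ that we use are continuity and (3). These are preserved under $Y\mapsto-Y$, so the argument also covers the upper endpoint.

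Write $\theta^*=\theta^*(\tau)$, $\rho=\rho_{\tau,X}$ and $\delta_k=\theta_k-\theta^*$. Let

$$\mathcal R(\theta,b)=\mathbb E\,\rho\big((\theta-\theta^*)^\top X-b\big)$$

be the excess pinball risk of $x\mapsto\theta^\top x-b$. It is nonnegative and jointly convex. The sample-size condition implies $n\ge2\Lambda T$ and $n\tau\ge8$.

**Lemma B.1 (One step).** Condition on $\theta_k$ and drop the index $k$. Put $z=\delta^\top X$, $I=\mathbf 1\{Y<l^*(X)\}$, and

$$\Gamma=(s-I)z+bI,\qquad\Xi=-2(I-\tau)z+3bI+b\tau^2 .$$

Then $0\le\Gamma\le|z|+b$, and

$$\|\delta_{k+1}\|^2\le\|\delta\|^2+\eta(\Xi-\Gamma),\qquad\mathbb E\,\Xi\le4\tau b,\qquad\mathbb E\,\Gamma\ge\mathcal R(\theta,b)-\tau b .$$

*Proof.* Let $\varepsilon=Y-l^*(X)$, so that $s=\min\{1,(z-\varepsilon)_+/b\}$.

If $I=0$, then $s>0$ forces $z\ge bs$, so $\Gamma=sz\ge bs^2$. If $I=1$, then either $s=1$ or $z<b$, so $\Gamma=b-(1-s)z\ge0$. In both cases $\Gamma\ge0$ and $bs^2\le\Gamma+bI$. The bound $\Gamma\le|z|+b$ is immediate.

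By nonexpansiveness and $b=\eta B^2$,

$$\|\delta_{k+1}\|^2\le\|\delta\|^2-2\eta(s-\tau)z+\eta b(s^2+\tau^2).$$

Substituting $(s-\tau)z=(I-\tau)z+\Gamma-bI$ and $bs^2\le\Gamma+bI$ gives the first inequality. The second follows from $\mathbb E[I\mid X]=\tau$.

For the third, let $\bar s=\mathbb E[s\mid X]$. Then $\mathbb E[\Gamma\mid X]\ge(\bar s-\tau)z$ and

$$F_X(l^*+z-b)\le\bar s\le F_X(l^*+z).$$

By convexity $\rho(t)\le t\rho'(t)$, and $\rho$ is $\tau$-Lipschitz on $(-\infty,0]$. There are three cases.

- If $z\ge b$, then $(\bar s-\tau)z\ge(z-b)\rho'(z-b)\ge\rho(z-b)$.
- If $0\le z<b$, then $\Gamma\ge0\ge\rho(z-b)-\tau b$.
- If $z<0$, then $(\bar s-\tau)z\ge z\rho'(z)\ge\rho(z)\ge\rho(z-b)-\tau b$.

Averaging over $X$ completes the proof. ∎

Define the radii $R_k=g_kh/M$, where $h=\tau/(2f)$.

**Lemma B.2 (Curvature).** If $\|\delta_k\|\le R_k$, then

$$\mathcal R(\theta_k,b_k)\ge\frac{8\|\delta_k\|^2}{\eta_kt_k}-\frac{\tau b_k}2 .$$

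*Proof.* Let $z=\delta_k^\top X$ and $a=M\|\delta_k\|\le g_kh$. Since $g_k\ge1$, we have $\min\{z^2,h|z|\}\ge\min\{z^2,a^2\}/g_k$. Assumption 4.1 gives $\mathbb E\min\{z^2,a^2\}\ge\lambda\|\delta_k\|^2$. By (3), (4) and the Lipschitz property of $\phi$,

$$\mathcal R(\theta_k,b_k)\ge\mathbb E\phi(z)-\frac{\tau b_k}2\ge\frac{f\lambda}{2g_k}\|\delta_k\|^2-\frac{\tau b_k}2 .$$

Finally, $f\lambda/(2g_k)=8/(\eta_kt_k)$. ∎

Let $y_k=\|\delta_k\|^2/R_k^2$, and let $V_k$ be the event that $y_1,\dots,y_k\le1$.

**Lemma B.3 (Localization).** $\mathbb P[V_n^c]\le n^{-2}(1+fBK)^{-3}$.

*Proof.* Since $e^\Lambda\ge nfBK$ and $M\le B$, we have $R_1=e^\Lambda h/M\ge n\tau K/2\ge4K$. So $y_1\le1/4$.

Condition on a history in $V_k$ and drop the index $k$. Put

$$\beta=\frac{\Lambda\eta}{R_{k+1}^2},\qquad\zeta=\frac{\eta B}R=\frac{32\sqrt{\kappa D}}{\tau t}.$$

The ratio $R^2/R_{k+1}^2$ equals $e^{2/T}$ for $k<n_0$ and $1$ afterwards. It therefore lies in $[1,1+3/t]\subset[1,2]$. Lemma B.1 gives

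$$\Lambda y_{k+1}\le\Lambda(1+3/t)y+\beta(\Xi-\Gamma).\tag{9}$$

From the definitions and $t\ge T$,

$$b=\zeta BR,\qquad\beta BR\le2\Lambda\zeta\le2^{-14},\qquad\tau\Lambda\zeta^2\le\frac1{1024\,t}.\tag{10}$$

In particular $|z|\le BR$ and $b\le BR$, so $0\le\Gamma\le2BR$. Also $|\Xi|\le5BR$ when $I=1$, and $|\Xi|\le3\tau BR$ when $I=0$. Hence

$$\mathbb E\,\Xi^2\le28\tau B^2R^2,\qquad\mathbb E\,\Gamma^2\le2BR\,\mathbb E\,\Gamma,\qquad\beta|\Xi-\Gamma|\le1 .$$

Using $e^x\le1+x+x^2$ for $|x|\le1$, then Lemmas B.1 and B.2, and (10),

$$\begin{aligned}\log\mathbb Ee^{\beta(\Xi-\Gamma)}&\le4\beta\tau b-\beta(1-4\beta BR)\,\mathbb E\Gamma+56\tau(\beta BR)^2\\&\le4\beta\tau b-\frac\beta2\Big(\frac{8\|\delta\|^2}{\eta t}-\frac{3\tau b}2\Big)+224\tau\Lambda^2\zeta^2\\&\le-\frac{4\Lambda y}t+234\tau\Lambda^2\zeta^2\;\le\;-\frac{4\Lambda y}t+\frac\Lambda{4t}.\end{aligned}$$

The third line uses $\beta\ge\Lambda\eta/R^2$ and $\beta b\le2\Lambda\zeta^2$. Together with (9) and convexity of the exponential, this gives, conditionally on the history,

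$$\mathbb Ee^{\Lambda y_{k+1}}\le\exp\Big(\Big(1-\frac1t\Big)\Lambda y+\frac1t\cdot\frac\Lambda4\Big)\le\Big(1-\frac1t\Big)e^{\Lambda y}+\frac1te^{\Lambda/4}.$$

By induction, $\mathbb E[e^{\Lambda y_{k+1}}\mathbf 1_{V_k}]\le e^{\Lambda/4}$ for every $k$. Markov's inequality gives $\mathbb P[V_k\setminus V_{k+1}]\le e^{-3\Lambda/4}$. Summing over $k<n$ and using the definition of $\Lambda$ proves the lemma. ∎

**Excess risk of the average.** Let $k\ge n_0$, so that $\eta_k=16/(f\lambda t_k)$. Write $\mathcal R_k=\mathcal R(\theta_k,b_k)$. Lemma B.1 gives

$$\mathbb E[\|\delta_{k+1}\|^2\mid\theta_1,\dots,\theta_k]\le\|\delta_k\|^2-\eta_k\mathcal R_k+5\tau\eta_kb_k .$$

On $V_k$, apply Lemma B.2 to half of $\mathcal R_k$. With $a_k=\mathbb E[\|\delta_k\|^2\mathbf 1_{V_k}]$, and using $V_{k+1}\subseteq V_k$,

$$a_{k+1}\le\Big(1-\frac4{t_k}\Big)a_k-\frac{\eta_k}2\,\mathbb E[\mathcal R_k\mathbf 1_{V_k}]+6\tau B^2\eta_k^2 .$$

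Multiply by $t_k^2$, use $t^2-4t\le(t-1)^2$, and telescope. Since $a_{n_0}\le h^2/M^2$,

$$\sum_{k=n_0}^nt_k\,\mathbb E[\mathcal R_k\mathbf 1_{V_k}]\le\frac{\tau^2T^2}{32f\kappa}+\frac{192\,n\tau D}f\le\frac{Cn\tau D}f .$$

The last step uses $T^2\le Tn/(2\Lambda)\le2^{20}\kappa Dn/\tau$.

The sum has at least $n/2$ terms, so $\sum_{k=n_0}^nt_k\ge n^2/8$. Let $\bar b=\sum t_kb_k/\sum t_k$ over the same range. It is deterministic and at most $128D/(fn)$. Convexity and nonnegativity of $\mathcal R$ give

$$\mathbb E[\mathcal R(\bar\theta,\bar b)\mathbf 1_{V_n}]\le\frac{C\tau D}{fn}.$$

Since $\rho$ is $1$-Lipschitz, $\mathcal R(\bar\theta,\bar b)\le2BK+\bar b$ always. By Lemma B.3, the event $V_n^c$ contributes at most $2/(fn^2)+128D/(fn^3)\le C\tau D/(fn)$. Adding the two endpoints,

$$\mathbb E\,\mathcal E(l-\bar b,\;u+\bar b)\le\frac{C\alpha D}{fn}.\tag{11}$$

**Calibration.** Replacing $(l,u)$ by $(l-\bar b,u+\bar b)$ lowers every score, and hence $\hat q$, by $\bar b$. The CQR set is unchanged. We may therefore apply Theorem 3.2 with the excess risk in (11):

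$$\Delta^\triangle\le\frac Cf\left(\sqrt{\frac{\alpha D}n}+\frac Dn+\sqrt{\frac\alpha m}\right)+C\sigma e^{-\alpha m/30}.$$

Since $D\le\alpha n$, we have $D/n\le\sqrt{\alpha D/n}$, and Theorem 4.1 follows. ∎
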